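# Approximated-Posterior Diffusion Classifiers Err at the Ninth Root of the Bayes Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Noised diffusion classifiers label Gaussian-corrupted images with a single diffusion model, and randomized smoothing converts their accuracy into certified robustness. The stronger of the two proposed by Chen et al., APNDC, replaces the exact posterior in the evidence lower bound (ELBO) by one built from the denoised image. We determine how much accuracy this replacement can cost. Suppose there are $K$ balanced classes, the noisy data have Bayes error $\epsilon$, and the denoisers have excess loss $\eta$. Then APNDC errs with probability at most $36K^{8/9}(\epsilon+\eta)^{1/9}$, in every dimension and for every bounded data distribution. The exponent $1/9$ is optimal even for exact denoisers, and it corresponds to losing a factor of three in the guaranteed certified radius. For many classes there is a sharp threshold. With exact denoisers, a Bayes error of $K^{-\theta}$ forces the error of APNDC to zero if $\theta>4+2\sqrt3$, and allows it to tend to one if $\theta<4+2\sqrt3$. Finally, the ensemble ELBO used to motivate APNDC defines a different classifier, which can be almost always wrong on two classes with vanishing Bayes error.

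## 1 Introduction

A diffusion classifier assigns an image to the class whose denoiser reconstructs it best [2, 3, 4]. Chen et al. [1] extended this rule to noisy images, so that it can serve as the base classifier in randomized smoothing [5]. Their Exact Posterior Noised Diffusion Classifier (EPNDC) uses the ELBO of the noisy image as its logit. Their Approximated Posterior Noised Diffusion Classifier (APNDC) first denoises the input. It then adds further noise to the input and asks which class best predicts the denoised image. APNDC gives their best certified accuracies.

A smoothing certificate is valid for any base classifier, but it is large only when that classifier is accurate under noise. The accuracy of EPNDC is easy to explain. With exact denoisers the continuous-time ELBO equals the log likelihood [8, 9, 10, 11], so EPNDC is the Bayes classifier. This argument does not cover APNDC, which remains an approximation even when the model is perfect. The analysis of optimal diffusion classifiers in [2] concerns clean inputs and does not cover it either. We therefore ask: *if the noisy classes can be separated almost perfectly, how often can APNDC be wrong?*

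For the nearest-neighbour rule, the classical answer to this kind of question is at most twice the Bayes error [12]. For APNDC we know of no earlier bound in either direction. We find that the answer is the ninth root of the Bayes error. The upper bound comes from writing the APNDC margin as the EPNDC margin minus a stochastic integral, whose variance is in turn controlled by the EPNDC margin. The lower bound uses images whose fine detail becomes readable only just before the final noise level.

Our contributions are the following.

- We prove a dimension-free error bound for APNDC with arbitrary bounded denoisers, and show that its exponent $1/9$ is optimal. This gives a sharp factor of three in the guaranteed certified radius.
- We show that, as the number of classes grows, the critical Bayes error is $K^{-(4+2\sqrt3)}$.
- We show that the source of the extra noise is essential. If it is added to the denoised image, as in the ensemble interpretation of [1], no guarantee in terms of the Bayes error exists.

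## 2 Background

### 2.1 Diffusion Models

Let $X\in\mathbb R^D$ be an image and $Y$ its label, uniform on $\{1,\dots,K\}$ with $K\ge2$. We measure images in units of the smoothing noise $\sigma_\tau$ and assume only that $X$ is bounded. Any bounded example fits in a pixel cube at any prescribed $\sigma_\tau$: repeat each coordinate $k$ times, divide by $\sqrt k$, and translate. This isometry leaves the losses of exact denoisers unchanged.

We index a noise level $\sigma_t\ge\sigma_\tau$ by $s=\sigma_\tau^2/\sigma_t^2\in(0,1]$. For an independent Brownian motion $B$, put
$$Z_s=sX+B_s .$$
Then $Z_s/s$ is the noisy image $\mathbf x_t$, and $Z_1$ is the classifier's input $\mathbf x_\tau$.

Given $(X,Y)$, the path $Z$ has density $\exp(X\cdot Z_1-\|X\|^2/2)$ with respect to Wiener measure. Hence, given $Z_1=z$, the path is a Brownian bridge from $0$ to $z$, independent of $(X,Y)$. We write $\mathbb E_z$ for expectation over this bridge. Drawing $Z_s/s$ from the bridge is the same as adding fresh noise to $\mathbf x_\tau$.

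A *denoiser* is a bounded measurable map $h(s,z)\in\mathbb R^D$. Inside time integrals it is evaluated at $(s,Z_s)$. A model consists of class denoisers $h_1,\dots,h_K$ and an unconditional denoiser $m(z)$ for the level $s=1$. The *exact* denoisers are
$$h_y^*(s,z)=\mathbb E[X\mid Z_s=z,Y=y],\qquad \bar h(s,z)=\mathbb E[X\mid Z_s=z],\qquad m^*=\bar h(1,\cdot).$$
Let $\epsilon$ be the Bayes error for predicting $Y$ from $Z_1$. The excess denoising loss of the model is
$$\eta=\frac12\int_0^1\mathbb E\|h_Y-h_Y^*\|^2\,ds+\frac12\,\mathbb E\|m(Z_1)-m^*(Z_1)\|^2 .$$

### 2.2 Noised Diffusion Classifiers

We take the classifiers of [1] in the limit of a fine time grid and $\sigma_T\to\infty$. Their ELBO weight $d\sigma/\sigma^3$ then becomes $ds/2$.

The terms of the ELBO in [1, Theorem 3.2] are squared distances between $h$ and $(z-Z_s)/(1-s)$. Expanding the square and dropping the part that does not depend on $h$ gives
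$$F_h(z)=\int_0^1\mathbb E_z\Big[h\cdot\frac{z-Z_s}{1-s}-\frac{\|h\|^2}{2}\Big]ds=\mathbb E_z\Lambda_h,\qquad \Lambda_h=\int_0^1h\cdot dZ_s-\frac12\int_0^1\|h\|^2ds. \tag{1}$$
**EPNDC** returns the class maximizing $F_{h_y}(z)$.

**APNDC** [1, Algorithm 2] returns the class minimizing $A_y=A_{h_y}$, where
$$A_h(z)=\frac12\int_0^1\mathbb E_z\|h(s,Z_s)-m(z)\|^2\,ds. \tag{2}$$
Here the noisier samples are generated from $\mathbf x_\tau$, as the remark closing [1, Section 3.3] specifies. The error of APNDC is
$$\operatorname{err}=\mathbb P\big(A_j(Z_1)\le A_Y(Z_1)\text{ for some }j\ne Y\big).$$
All our lower bounds produce strict inequalities, so the treatment of ties is immaterial.

### 2.3 Randomized Smoothing

Suppose a base classifier returns the correct label with probability $p>1/2$ when noise is added to a given image. Then its majority vote is correct within $\ell_2$ distance $\sigma_\tau\Phi^{-1}(p)$ of that image, where $\Phi$ is the standard normal distribution function [5]. We call this distance the certified radius.

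Denoised smoothing [6] and its recent guided form [7] also denoise the input, but they pass the result to a separate classifier. In APNDC the denoised image is instead a regression target.

## 3 Methodology

We compare the margins of the two classifiers in Section 3.1. Sections 3.2 and 3.3 determine the worst-case error for fixed and growing $K$. Section 3.4 treats the ensemble ELBO.

### 3.1 The Margin of APNDC

For an ordered pair of denoisers $(h,h')$, put $g=h-h'$ and
$$N=\int_0^1g\cdot dB_s,\qquad Q=\int_0^1\|g\|^2ds.$$
Define the following functions of the input $z$:
$$\ell=F_h-F_{h'},\qquad V=\mathbb E_z\int_0^1g\,ds,\qquad \bar Q=\mathbb E_zQ,\qquad \bar N=\mathbb E[N\mid Z_1=z].$$
Only $\bar N$ depends on the law of $X$. By Jensen's inequality, $\|V\|^2\le\bar Q$.

**Lemma 3.1.** *For every bounded signal $X$ and all $h,h',m$,*
$$A_{h'}-A_h=\ell-\bar N+\big(m-\mathbb E[X\mid Z_1=z]\big)\cdot V. \tag{3}$$

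*Proof.* Let $C=\frac12\int_0^1(\|h\|^2-\|h'\|^2)\,ds$. Expanding (2) gives $A_{h'}-A_h=m\cdot V-\mathbb E_zC$. Since $dZ_s=X\,ds+dB_s$,
$$\Lambda_h-\Lambda_{h'}=X\cdot\int_0^1 g\,ds+N-C .$$
Given $Z_1$, the path is independent of $X$. Therefore $\ell=\mathbb E[X\mid Z_1=z]\cdot V+\bar N-\mathbb E_zC$. Subtracting gives (3). ∎

With exact denoisers, APNDC therefore thresholds the log-likelihood ratio minus $\bar N$.

### 3.2 The Ninth-Root Law

Let $\mathcal W_K(\delta)$ be the supremum of $\operatorname{err}$ over all dimensions and all data distributions with Bayes error at most $\delta$, when the denoisers are exact.

**Theorem 3.2.** *For every data distribution and every model,*
$$\operatorname{err}\le36\,K^{8/9}(\epsilon+\eta)^{1/9}. \tag{4}$$
*For every fixed $K\ge2$ the exponent is optimal: $\mathcal W_K(\delta)=\delta^{1/9+o(1)}$ as $\delta\to0$.*

*Proof.* (Sketch; details in Appendices A.2 and A.4.) Compare the true class with a rival. Outside an event of probability $O(e^{-I})$,
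$$\tfrac14\bar N-\tfrac1{32}\bar Q\le I,\qquad \tfrac3{32}\bar Q-\tfrac14\ell\le I .$$
The first inequality is an exponential martingale bound of the kind used for self-normalized processes [13]. The second holds because $\frac34h+\frac14h'$ is also a denoiser, so its exponentiated ELBO has mass at most one. Together they give $\bar N<\ell$ whenever $\ell>8I$. The event $\ell\le8I$ has probability $O((\epsilon+\eta)e^{8I})$. Balancing this against $e^{-I}$ gives the ninth root.

For the lower bound, let one coordinate equal $\pm b$ in the true class and nearly $-3b$ in the rival class. Suppose noise moves the value $-b$ just past $0$, which has probability about $e^{-b^2/2}$. At almost every noise level, the true class then predicts $+b$ and the rival predicts nearly $-3b$. Other coordinates reveal the clean value just before $s=1$, so the target is $-b$, and the rival's prediction is closer to it. To avoid a penalty on those other coordinates, the rival needs only a decoy component of mass about $e^{-9b^2/2}$. This mass bounds the Bayes error. ∎

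For comparison, EPNDC errs with probability at most $28(\epsilon+\eta)$ by Lemma A.2. The gap carries over to robustness.

**Corollary 3.3.** (Proof in Appendix A.5.) *Fix $K$, let $\epsilon+\eta\le\delta\to0$, and put $R_\delta=\sigma_\tau\sqrt{2\log(1/\delta)}$. On all but an $o(1)$ fraction of images, smoothed EPNDC has certified radius at least $(1-o(1))R_\delta$, and smoothed APNDC has certified radius at least $(\frac13-o(1))R_\delta$.*

*Conversely, fix $c>1/3$. There are two-class distributions with $\epsilon\le\delta$ and exact denoisers for which a perturbation of norm at most $cR_\delta$ makes smoothed APNDC wrong on at least a $\frac14-o(1)$ fraction of images.*

The extremal distributions are high-dimensional. A polynomial loss already occurs on three points of the line.

**Proposition 3.4.** *As $\rho\to0$, there are two-class distributions on three points of $\mathbb R$ with $\epsilon\le\rho$ whose exact denoisers give $\operatorname{err}\ge\rho^{9/49+o(1)}$.*

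*Proof.* Write $\rho=e^{-49b^2/2}$. Class 1 has atoms $3b$ and $-3b$, with odds $\exp(5.9\,b^{3/2}):1$. Class 2 has atoms $-17b$ and $-3b$, with masses $1-\rho$ and $\rho$. Thresholding at $-10b$ errs with probability at most $\Phi(-7b)+\rho/2\le\rho$.

Class 1 produces an input $z\in[-\sqrt b-1,-\sqrt b]$ with probability $e^{-(9/2+o(1))b^2}$. Uniformly over such $z$, the bridge satisfies $Z_s=-s\sqrt b+O_P(1)$. In classes 1 and 2, the posterior log-odds of the first atom against $-3b$ are, respectively,
$$(5.9-6s)\,b^{3/2}+O_P(b),\qquad (24.5-140s)\,b^2+O_P(b^{3/2}).$$
Taking $s=1$ shows that $m^*(z)=-3b+o(1)$. The log-odds change sign at $s=59/60$ and $s=7/40$. By bounded convergence,
$$A_1/b^2\to\tfrac12\cdot6^2\cdot\tfrac{59}{60}=17.7,\qquad A_2/b^2\to\tfrac12\cdot14^2\cdot\tfrac7{40}=17.15 .$$
For large $b$, APNDC therefore returns class 2 on the whole interval. ∎

### 3.3 The Threshold for Many Classes

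With many classes, each rival can exploit a different direction of the noise. Bound (4) shows that $\epsilon+\eta=o(K^{-8})$ suffices for vanishing error. The critical exponent is slightly smaller than $8$.

**Theorem 3.5.** *Let $\theta_*=4+2\sqrt3\approx7.46$, fix $\theta>0$, and let $K\to\infty$.*

1. *If $\theta>\theta_*$, then $\operatorname{err}\to0$ uniformly over all distributions and models with $\epsilon+\eta\le K^{-\theta}$.*
2. *If $\theta<\theta_*$, then $\mathcal W_K(K^{-\theta})\to1$.*

*Proof.* (Sketch; details in Appendices A.2 and A.4.) We route each comparison through the unconditional denoiser $\bar h$. The true class beats $\bar h$ by about $\log K$, and this step needs no union bound over rivals. Only the comparisons between $\bar h$ and the rivals need one.

For the converse, give each rival its own coordinate, place it at $-rb$, and take $b^2/2\approx\log K$. Some rival then gains $(1+r)(3-r)\log K$ on its coordinate, and loses $\log K$ on identifying the true class. It wins when $r<1+\sqrt3$, while the Bayes error is at most about $K^{-r^2}$. ∎

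### 3.4 Re-noising the Denoised Image

The ensemble ELBO in [1, Section 3.3] generates its noisy samples from the denoised image. For $\xi\sim\mathcal N(0,\mathrm{Id})$, the corresponding loss is
$$A_y^{\rm re}(z)=\frac12\int_0^S\mathbb E_\xi\big\|h_y\big(s,\,s\,m(z)+\sqrt s\,\xi\big)-m(z)\big\|^2ds \tag{5}$$
with $S=1$. Taking $S>1$ describes one-step purification followed by a diffusion classifier that also uses lower noise levels.

**Theorem 3.6.** (Proof in Appendix A.6.) *For each fixed $S\ge1$, there are two-class distributions with $\epsilon\to0$ on which minimizing (5) with exact denoisers errs with probability tending to one.*

On the same distributions, the error of APNDC tends to zero by (4).

## 4 Discussions

**Comparison of the three rules.** For two classes and exact denoisers, the worst cases are as follows.

| Rule | Extra noise is added to | Worst error when $\epsilon\le\delta\to0$ |
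|---|---|---|
| EPNDC, Eq. (1) | the noisy input | $\delta$ |
| APNDC, Eq. (2) | the noisy input | $\delta^{1/9+o(1)}$ |
| Ensemble ELBO, Eq. (5) | the denoised image | $1$ |

**Why the source of the noise matters.** Posterior means need not resemble data [16], so rule (5) may query the correct class's denoiser far from its training distribution. Rule (2) queries it exactly on that distribution, which is what the martingale argument uses. The guarantee for APNDC thus has a different explanation from the ensemble interpretation. The certificates reported in [1] remain valid, since smoothing makes no assumption on the base classifier.

## 5 Conclusion

For a fixed number of classes, APNDC is accurate whenever the noisy classes are separable and the denoisers are accurate, at a rate independent of the dimension. In the worst case it pays a ninth root in error and a factor of three in guaranteed radius. With many classes, even a perfect diffusion model can fail almost everywhere when the Bayes error decays more slowly than $K^{-(4+2\sqrt3)}$ by a power of $K$.

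# Appendix

Appendix A contains the proofs: lemmas (A.1), upper bounds (A.2), a coding construction (A.3), lower bounds (A.4), certified radii (A.5), and re-noising (A.6). Appendix B states the limitations.

## A Proofs

### A.1 Assumptions and Lemmas

Throughout, labels are uniform, $X$ is bounded, and denoisers are bounded and measurable. Let $\gamma$ be the standard Gaussian measure, and put
$$p_y(s,z)=\mathbb E\big[e^{X\cdot z-s\|X\|^2/2}\mid Y=y\big],\qquad p_y=p_y(1,\cdot),\qquad \bar p=\frac1K\sum_yp_y,\qquad q_y=e^{F_{h_y}}.$$
With respect to $\gamma$, the input $Z_1$ has density $\bar p$, and conditional density $p_y$ given $Y=y$. Inside probabilities, functions of $z$ are evaluated at $Z_1$.

The first lemma collects standard facts. Part (ii) is the likelihood-ratio formula of [8].

**Lemma A.1.**

(i) *For every denoiser $h$, $\int e^{F_h}d\gamma\le1$.*

(ii) *$F_{h_y^*}=\log p_y$ and $F_{\bar h}=\log\bar p$.*

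(iii) *$\frac1K\sum_y\int(\sqrt{p_y}-\sqrt{q_y})^2d\gamma\le\eta$.*

*Proof.* (i) Since $h$ is bounded, $e^{\Lambda_h}$ has mean one under Wiener measure. Apply Jensen's inequality conditionally on $Z_1$.

(ii) We have $\partial_sp_y+\frac12\Delta p_y=0$, $\nabla\log p_y=h_y^*$, and $p_y(0,0)=1$. Itô's formula gives $\Lambda_{h_y^*}=\log p_y(1,Z_1)$. The unconditional case is identical.

(iii) For each class, $\mathbb E[\Lambda_h\mid Y=y]=\int_0^1\mathbb E[h\cdot h_y^*-\frac12\|h\|^2\mid Y=y]\,ds$. Hence
$$\mathbb E\log\frac{p_Y}{q_Y}=\frac12\int_0^1\mathbb E\|h_Y-h_Y^*\|^2ds\le\eta .$$
Since $\log x\ge2-2x^{-1/2}$, the left side is at least $2-\frac2K\sum_y\int\sqrt{p_yq_y}\,d\gamma$. By (i), this is at least the quantity in (iii). ∎

For $\beta\ge1$, let $G_\beta$ be the event that
$$\frac14\le\frac{q_Y}{p_Y}\le4,\qquad \sum_{j\ne Y}(p_j+q_j)\le\frac{p_Y}{4\beta},\qquad \|m-m^*\|^2\le\frac1\beta .$$

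**Lemma A.2.** *We have $\mathbb P(G_\beta^c)\le14\beta(\epsilon+\eta)$. On $G_\beta$, $q_Y\ge\beta q_j$ for all $j\ne Y$. In particular, EPNDC is correct on $G_2$.*

*Proof.* When the first condition fails, $(\sqrt{p_Y}-\sqrt{q_Y})^2\ge p_Y/4$. By Lemma A.1(iii), this has probability at most $4\eta$. By Markov's inequality, the third condition fails with probability at most $2\beta\eta$.

Let $y^*(z)$ be the Bayes classifier, so that $\epsilon=\frac1K\int\sum_{j\ne y^*}p_j\,d\gamma$. Using $q\le2p+2(\sqrt p-\sqrt q)^2$, we get
$$\frac1K\int\sum_{j\ne y^*}(p_j+q_j)\,d\gamma\le3\epsilon+2\eta .$$
The second condition therefore fails together with $Y=y^*$ with probability at most $4\beta(3\epsilon+2\eta)$. Adding these bounds and $\mathbb P(Y\ne y^*)=\epsilon$ proves the first claim. Finally, $q_Y\ge p_Y/4\ge\beta q_j$ on $G_\beta$. ∎

For $\lambda\in(0,1)$ and $I\in\mathbb R$, call the pair $(h,h')$ *$(\lambda,I)$-regular* at $z$ if
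$$\lambda\bar N-\frac{\lambda^2}2\bar Q\le I\qquad\text{and}\qquad\frac{\lambda(1-\lambda)}2\bar Q-\lambda\ell\le I. \tag{6}$$

**Lemma A.3.** *Let $\beta\ge K$, and let $h'$ be any denoiser.*

(i) *For each class $y$, $\mathbb P\big(Y=y,\ G_\beta,\ (h_y,h')\text{ is not regular}\big)\le8e^{-I}/K$.*

(ii) *$\mathbb P\big((\bar h,h')\text{ is not regular}\big)\le2e^{-I}$.*

(iii) *On $G_\beta$, every regular pair $(h,h')$ satisfies*
$$A_{h'}-A_h\ge\frac{1-2\lambda-1/\beta}{1-\lambda}\,\ell-\frac{1+1/\beta}{\lambda(1-\lambda)}\,I-\frac12. \tag{7}$$

*Proof.* Conditionally on $(X,Y)$, the variable $e^{\lambda N-\lambda^2Q/2}$ has mean one. After multiplication by $K^{-\mathbf 1\{Y\ne y\}}$, its mean is at most $2/K$. Write $\pi_y=\mathbb P(Y=y\mid Z_1)$. Jensen's inequality given $Z_1$ yields
$$\mathbb E\,e^{\lambda\bar N-\lambda^2\bar Q/2}\le1,\qquad \mathbb E\big[K^{-(1-\pi_y)}e^{\lambda\bar N-\lambda^2\bar Q/2}\big]\le\frac2K. \tag{8}$$
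Expanding the square in (1) gives
$$F_{(1-\lambda)h+\lambda h'}=F_h-\lambda\ell+\tfrac12\lambda(1-\lambda)\bar Q .$$
By Lemma A.1(i),
$$\int e^{F_h}\exp\Big(\frac{\lambda(1-\lambda)}2\bar Q-\lambda\ell\Big)d\gamma\le1. \tag{9}$$

(i) On $\{Y=y\}\cap G_\beta$ we have $1-\pi_y\le1/(4K)$, so $K^{-(1-\pi_y)}\ge\frac12$. By (8) and Markov's inequality, the first condition in (6) fails on this event with probability at most $4e^{-I}/K$. On the same event, the joint density $p_y/K$ is at most $4q_y/K$. By (9) with $h=h_y$, the second condition also fails there with probability at most $4e^{-I}/K$.

(ii) Apply Markov's inequality to the first bound in (8), and to (9) with $e^{F_{\bar h}}=\bar p$.

(iii) On $G_\beta$,
$$|(m-m^*)\cdot V|\le\sqrt{\bar Q/\beta}\le\tfrac12+\bar Q/(2\beta).$$
By (3) and the first condition in (6),
$$A_{h'}-A_h\ge\ell-\frac I\lambda-\frac12-\Big(\lambda+\frac1\beta\Big)\frac{\bar Q}2 .$$
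The second condition gives $\bar Q/2\le(\lambda\ell+I)/(\lambda(1-\lambda))$. Substituting proves (7). ∎

### A.2 Upper Bounds

**Proof of (4).** Put $\delta=\epsilon+\eta$, which is positive because all $p_y$ are positive. We may assume $K^8\delta<1$. Choose
$$\beta=(K/\delta)^{8/9}\ge K^8,\qquad \lambda=\tfrac14,\qquad I=\tfrac18\log\beta-1 .$$
Suppose $G_\beta$ holds and every pair $(h_Y,h_j)$ with $j\ne Y$ is regular. Each pair has $\ell\ge\log\beta$, and the coefficient of $\ell$ in (7) is positive. Hence
$$A_j-A_Y\ge\frac23\Big(1-\frac2\beta\Big)\log\beta-\frac{16}3\Big(1+\frac1\beta\Big)I-\frac12\ge\frac{29}6-\frac{2\log\beta}\beta>4. \tag{10}$$
By Lemma A.2, and Lemma A.3(i) summed over ordered pairs of classes, the supposition fails with probability at most
$$14\beta\delta+8eK\beta^{-1/8}=(14+8e)K^{8/9}\delta^{1/9}\le36K^{8/9}\delta^{1/9}.\qquad∎$$

**Proof of Theorem 3.5(1).** Fix a small $a\in(0,\frac14)$. Put $\kappa=\log K$ and $\beta=K^{\theta-a}$. Suppose that:

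- $G_\beta$ holds;
- $(h_Y,\bar h)$ is $(a,\,a^2\kappa)$-regular;
- $(\bar h,h_j)$ is $(2-\sqrt3,\,(1+a)\kappa)$-regular for every $j$.

By Lemmas A.2 and A.3, these conditions fail with total probability at most $14K^{-a}+8K^{-a^2}+2K^{-a}$, which tends to zero.

On $G_\beta$ we have $p_Y/K\le\bar p\le2p_Y/K$. So for $j\ne Y$,
$$\log(q_Y/\bar p)\ge\kappa-\log8,\qquad \log(\bar p/q_j)\ge(\theta-a-1)\kappa .$$
Apply (7) to both pairs, using $\kappa/\beta\to0$:
$$A_{\bar h}-A_Y\ge\frac{1-3a}{1-a}\,\kappa-O(1),$$
$$A_j-A_{\bar h}\ge\Big[\frac{3-\sqrt3}2(\theta-a-1)-\frac{5+3\sqrt3}2(1+a)\Big]\kappa-O(1).$$
The implied constants depend only on $a$ and $\theta$. As $a\to0$, the sum of the two coefficients of $\kappa$ tends to $\frac{3-\sqrt3}2(\theta-\theta_*)>0$. For small $a$ and large $K$, we conclude that $A_j>A_Y$ for all $j\ne Y$. ∎

### A.3 A Code That Becomes Readable Late

We need messages that are hidden until time $s_0$ and readable at time $1$. Such all-or-nothing transitions are known in Gaussian channels [14]. We give a direct construction, using the parity-and-repetition idea of the polarization lemma [15].

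**Lemma A.4.** *Fix a finite message set and $s_0\in(0,1)$. For each $n$ there are distributions $\nu_\iota$ on $\{\pm1\}^{D_n}$, one per message $\iota$, with the following property. Draw $W\sim\nu_\iota$ and observe $sW+B_s$. Let $L_{\iota'}(s)$ be the likelihood ratio of $\iota'\ne\iota$ against $\iota$ at this observation. Then, as $n\to\infty$,*
$$L_{\iota'}(s)\to1\ \text{ in probability for each }s\le s_0,\qquad D_n\,\mathbb E\sqrt{L_{\iota'}(1)}\to0 .$$

*Proof.* A uniform sign observed through this channel has posterior mean $\tanh Z_s$. This is a martingale with nonzero increments. Hence $\phi(s)=\mathbb E\tanh^2Z_s$ is strictly increasing, and it lies in $(0,1)$ for $s>0$.

A *block of parity* $c\in\{\pm1\}$ consists of $n$ uniform signs conditioned to have product $c$. Relative to unconditioned signs, its observation has density $1+c\Pi$, where $\Pi=\prod_{i\le n}\tanh Z_s^i$. Under the unconditioned law, $\mathbb E\Pi^2=\phi(s)^n$. The Hellinger affinity of the two parities is therefore
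$$\mathbb E\sqrt{1-\Pi^2}\in\big[1-\phi(s)^n,\ 1-\tfrac12\phi(s)^n\big].$$

Fix $s_1\in(s_0,1)$, and reserve $k_n=\lceil\phi(s_1)^{-n}\rceil$ blocks for each message. Under $\nu_\iota$ all blocks are independent. Those reserved for $\iota$ have parity $-1$, and the others have parity $+1$. Two messages differ on $2k_n$ blocks, so
$$1-2k_n\phi(s)^n\le\mathbb E\sqrt{L_{\iota'}(s)}\le\exp\big(-k_n\phi(s)^n\big).$$
For $s\le s_0$ the left side tends to one, and hence $\mathbb E(\sqrt{L_{\iota'}(s)}-1)^2\to0$. For $s=1$ the right side is doubly exponentially small in $n$, while $D_n$ grows only exponentially. ∎

### A.4 Lower Bounds

One construction gives both lower bounds.

**Lemma A.5.** *Fix $r\in[2,3)$ and $a\in(0,\frac18)$. Let $b\to\infty$, and let the integers $K,J$ depend on $b$, with $1\le J\le K/2$ and*
$$\log K\le\big[\tfrac12(1+r)(3-r)-12a\big]b^2. \tag{11}$$
*Put $\rho=e^{-r^2b^2/2}$, $\mu=(1+a)b$, and $M=2\exp(\mu^2/2+\mu\sqrt b)$. There are distributions with $\epsilon\le\rho$ whose exact denoisers give*
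$$\operatorname{err}\ge(1-o(1))\Big(1-\frac JK\Big)\frac J{J+M}.$$

*Proof.* Superscripts denote coordinates. Call classes $1,\dots,J$ *rivals* and the other classes *victims*. The messages are the rivals' names $j$ and the pairs $(v,u)$, where $v$ is a victim and $u\in\{\pm b\}^J$. Apply Lemma A.4 with $s_0=1-2a$.

An image is $X=(U,W)$. We first draw $U\in\mathbb R^J$ and a message $\iota$ as follows, and then draw $W\sim\nu_\iota$.

- **Victim $v$.** Take $U$ uniform on $\{\pm b\}^J$ and $\iota=(v,U)$.
- **Rival $j$, with probability $1-\rho$.** Take $U^j=-rb$, the other coordinates independent and uniform on $\{\pm b\}$, and $\iota=j$.
- **Rival $j$, with probability $\rho$ (the decoy).** Draw $\iota=(v,u)$ uniformly. Let $U$ be $u$ with its $j$-th coordinate replaced by $0$.

For each $b$, finitely many quantities below tend to zero as $n\to\infty$. We choose $n$ so large that each is at most $\rho/2$, with probability at least $1-\rho$ if it is random. All other limits are as $b\to\infty$.

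Consider the classifier that decodes the message by maximum likelihood and returns the class named in it. It errs only on decoys, of total mass at most $\rho/2$, or when decoding fails. The probability of the latter tends to zero as $n\to\infty$. Thus $\epsilon\le\rho$.

*Step 1: a perturbed input.* Fix a victim $v$ and a rival $j$. By symmetry, the estimates below do not depend on this choice. Define $\tilde{\mathbb P}$ by
$$\frac{d\tilde{\mathbb P}}{d\mathbb P(\cdot\mid Y=v)}=\omega_j:=2\cdot\mathbf 1\{U^j=-b\}\,e^{\mu B_1^j-\mu^2/2}.$$
Under $\tilde{\mathbb P}$ we have $Z_s=s(X+\mu e_j)+\tilde B_s$, where $e_j$ is the $j$-th basis vector and $\tilde B$ is a Brownian motion independent of $X$. In particular, $Z_s^j=a\,b\,s+\tilde B_s^j$.

Apply Lemma 3.1 to the pair $(h_v^*,h_j^*)$ and the signal $X+\mu e_j$. With $\tilde m=\tilde{\mathbb E}[X\mid Z_1]$, this gives
$$A_j-A_v=\ell-\tilde{\mathbb E}\Big[\int_0^1g\cdot d\tilde B_s\,\Big|\,Z_1\Big]+(m^*-\tilde m)\cdot V-\mu V^j. \tag{12}$$
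We estimate the four terms under $\tilde{\mathbb P}$.

*Step 2: the likelihood ratio and the stochastic integral.* In $p_j$, keep only the decoys whose message names $v$. Replacing $u^j$ by $0$ multiplies a component's likelihood by $\exp(b^2/2-u^jz^j)$. Therefore, for every $z$,
$$p_j(z)\ge\frac\rho K\,e^{b^2/2-b|z^j|}\,p_v(z).$$
It follows that
$$\ell\le\log K+\tfrac12(r^2-1)b^2+ab^2+b|\tilde B_1^j|. \tag{13}$$
By (9) with $\lambda=\frac12$, we have $\mathbb E[e^{\bar Q/8-\ell/2}\mid Y=v]\le1$. The variational inequality for relative entropy then gives
$$\tilde{\mathbb E}\big[\bar Q/8-\ell/2\big]\le\tilde{\mathbb E}\log\omega_j=\log2+\mu^2/2 .$$
By (11) and (13), $\tilde{\mathbb E}Q=\tilde{\mathbb E}\bar Q=O(b^2)$. The Itô isometry shows that the second term in (12) is $O_P(b)$. Also $\|V\|=O_P(b)$.

*Step 3: the target.* Let $X^\circ$ consist of the true $U$ and the posterior mean of $W$ given the true message and the noisy $W$-coordinates.

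Consider the posterior at time $1$ under either $\mathbb P$ or $\tilde{\mathbb P}$. Its mass on wrong messages is at most $\sum_{\iota'\ne\iota}L_{\iota'}(1)$ times a finite factor whose law does not depend on $n$. For fixed $b$, the support of $X$ has diameter $O(\sqrt{D_n})$. By Lemma A.4, the effect of wrong messages on either posterior mean tends to zero in probability as $n\to\infty$.

Given the true message, the posterior mean under $\tilde{\mathbb P}$ is $X^\circ$. Under $\mathbb P$ there are also $J$ decoy components, each with posterior mean at distance $b$ from $X^\circ$. The posterior odds of decoy $i$ against the victim are
$$\frac\rho{K-J}\exp\big(b^2/2-U^iZ_1^i\big).$$
For $i\ne j$ the exponential has mean one, so the sum of these odds has mean at most $\rho$. For $i=j$ the odds are at most $\exp(-\frac12(r^2-1-2a)b^2+b\tilde B_1^j)$. Hence $b$ times the total odds tends to zero in probability.

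We conclude that $\|m^*-\tilde m\|=o_P(1)$. The third term in (12) is therefore $o_P(b)$.

*Step 4: the attacked coordinate.* In both classes $v$ and $j$, the coordinate $U^j$ is independent of the other coordinates of $U$. For $s\le s_0$, all message likelihood ratios tend to one as $n\to\infty$. Bounded convergence then gives $\int_0^{s_0}\tilde{\mathbb E}|g^j-g^\circ|\,ds\to0$, where
$$g^\circ=b\tanh(bZ_s^j)+\frac{rb}{1+e^{-H_s}},\qquad H_s=\log\frac{1-\rho}\rho-rbZ_s^j-\frac{s\,r^2b^2}2 .$$
Now let $b\to\infty$. For fixed $s\in(0,s_0]$, we have $bZ_s^j=asb^2+O_P(b)$ and
$$H_s=\big[\tfrac12r^2(1-s)-ras\big]b^2+O_P(b)\ge(r^2-r)\,ab^2+O_P(b).$$
Both tend to $+\infty$ in probability. By bounded convergence again,
$$\int_0^{s_0}\tilde{\mathbb E}\,|g^j-(1+r)b|\,ds=o(b).$$
At all times $g^j\ge-b$, because $U^j\ge-b$ in class $v$ and $U^j\le0$ in class $j$. Consequently,
$$V^j\ge(1+r)(1-2a)b-2ab-o_P(b)\ge(1+r-10a)b-o_P(b).$$

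Insert Steps 2–4 into (12), and use $\mu\ge b$ and (11):
$$A_j-A_v\le\log K-\tfrac12(1+r)(3-r)b^2+11ab^2+o_P(b^2)\le-ab^2+o_P(b^2).$$
Thus
$$\tilde{\mathbb P}(A_j<A_v)\to1. \tag{14}$$

*Step 5: returning to the data distribution.* Work under $\mathbb P(\cdot\mid Y=v)$, and put
$$\Gamma=\sum_{j\le J}\omega_j\,\mathbf 1\{B_1^j\le\mu+\sqrt b\}\,\mathbf 1\{A_j<A_v\}.$$
By (14), $\mathbb E\Gamma=(1-o(1))J$. The variables $\omega_j\mathbf 1\{B_1^j\le\mu+\sqrt b\}$ are independent, bounded by $M$, and have mean at most one. Hence $\mathbb E\Gamma^2\le J^2+JM$. By Cauchy–Schwarz,
$$\mathbb P(\Gamma>0\mid Y=v)\ge(1-o(1))\frac J{J+M}.$$
APNDC errs when $\Gamma>0$, and the victims have total probability $1-J/K$. ∎

**Proof of optimality in Theorem 3.2.** Fix $K$ and take $J=1$. Choose $r\in[2,3)$, and then choose $a$ so small that the bracket in (11) is positive. Define $b$ by $\rho=\delta$. Lemma A.5 gives
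$$\mathcal W_K(\delta)\ge\delta^{(1+a)^2/r^2+o(1)} .$$
Let $a\to0$ and then $r\to3$, and combine with (4). ∎

**Proof of Theorem 3.5(2).** Since $\theta<(1+\sqrt3)^2$, we can choose $r\in[2,1+\sqrt3)$ with $r^2>\theta$. Then $(1+r)(3-r)>1$. Choose $a>0$ so small that
$$(1+2a)^2\le(1+r)(3-r)-24a,\qquad r^2\ge\theta(1+2a)^2 .$$
Take $b^2=2(1+2a)^{-2}\log K$ and $J=\lfloor K/\log K\rfloor$. Then (11) holds, $\rho\le K^{-\theta}$, and
$$M=K^{(1+a)^2/(1+2a)^2+o(1)}=o(J).$$
Lemma A.5 gives $\operatorname{err}\to1$. ∎

### A.5 Certified Radii

**Proof of Corollary 3.3.** Suppose a base classifier has error at most $C\delta^\alpha$. By Markov's inequality, all images outside a set of mass $1/\log(1/\delta)$ have error probability at most $C\delta^\alpha\log(1/\delta)$ over the noise. Since $\Phi^{-1}(1-x)\sim\sqrt{2\log(1/x)}$ as $x\to0$, these images have certified radius at least $(\sqrt\alpha-o(1))R_\delta$. Lemma A.2 gives $\alpha=1$ for EPNDC, and (4) gives $\alpha=1/9$ for APNDC.

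For the converse, use Lemma A.5 with $K=2$, $J=1$ and $\rho=\delta$. Victim images with $U^1=-b$ form a quarter of the data. By (14), their average error probability after the shift $\mu e_1$ tends to one. So the majority vote is wrong on all but an $o(1)$ fraction of the shifted images. In pixel units the shift has norm
$$\sigma_\tau\mu=\frac{1+a}{r}\,R_\delta .$$
This is at most $cR_\delta$ when $r$ is close to $3$ and $a$ is small. ∎

### A.6 Failure of Re-noising

**Proof of Theorem 3.6.** Apply the Itô formula in Lemma A.1(ii) on $[0,S]$, to a Brownian motion with constant drift $m^*(z)$. Taking expectations gives
$$A_y^{\rm re}(z)=\frac S2\|m^*(z)\|^2-\mathbb E_\xi\log p_y\big(S,\ Sm^*(z)+\sqrt S\,\xi\big). \tag{15}$$

Use labels $y\in\{\pm1\}$, images in $\mathbb R^{1+n}$, and a small constant $\alpha>0$. Class $y$ has two components:

- With probability $1-1/n$ the image is *textured*. Its coordinate $0$ equals $y\sqrt n$, and the other coordinates are independent and uniform on $\{\pm\alpha\}$.
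- With probability $1/n$ the image is *flat*, equal to $(-y\sqrt n,0,\dots,0)$.

The sign of noisy coordinate $0$ and the empirical second moment of the others identify which of the four components was drawn, with error $e^{-\Omega(n)}$. Hence $\epsilon=e^{-\Omega(n)}$. The expected posterior mass on wrong components is at most twice that identification error, and the support has diameter $O(\sqrt n)$. So for a textured image of class $y$, we have $\|m^*-m^\circ\|\to0$ in probability, where
$$m^\circ=\big(y\sqrt n,\ \alpha\tanh(\alpha Z_1^1),\ \dots,\ \alpha\tanh(\alpha Z_1^n)\big).$$
The functions $\log p_{\pm y}(S,\cdot)$ are $O(\sqrt n)$-Lipschitz. Replacing $m^*$ by $m^\circ$ in the last term of (15) therefore changes it by $o_P(\sqrt n)$.

Put $\zeta=Sm^\circ+\sqrt S\,\xi$. The flat component of the wrong class gives
$$\mathbb E_\xi\log p_{-y}(S,\zeta)\ge Sn/2-\log n. \tag{16}$$

For the true class, $\log p_y(S,\zeta)$ is at most the larger of its two component log likelihoods. Each is $O(\sqrt n)$-Lipschitz in $\xi$, so each has standard deviation $O(\sqrt n)$. The flat component has $\xi$-mean $-3Sn/2$. By the law of large numbers, the textured component has $\xi$-mean $Sn/2-c_\alpha n+o_P(n)$, where
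$$c_\alpha=S\alpha^2/2-\mathbb E\log\cosh(\alpha\zeta^1).$$
Using $|\alpha\tanh(\alpha Z_1^1)|\le\alpha^2|Z_1^1|$ and $\log\cosh x=x^2/2-x^4/12+O(x^6)$, we find
$$c_\alpha=S^2\alpha^4/4+O_S(\alpha^6).$$
Fix $\alpha$ so that $0<c_\alpha<2S$. Then
$$\mathbb E_\xi\log p_y(S,\zeta)\le Sn/2-c_\alpha n+o_P(n).$$
By (15) and (16), a textured image is misclassified with probability tending to one. Textured images have mass $1-1/n$. ∎

## B Limitations

These are worst-case results, and we ran no experiments. Bound (4) identifies the correct rate, but it is numerically vacuous at benchmark error levels. The examples attaining the sharp constants have very large dimension. We do not determine the exact exponent in a fixed dimension, or the full joint dependence on $K$ and $\epsilon$.

We analyze the ELBO weights of [1, Algorithm 2], with exact expectations in continuous time. The training weights also discussed in [1] are not covered. Monte Carlo evaluation is covered only crudely. If all denoisers take values in the pixel cube, estimating (2) from $n$ independent draws of $(s,Z_s)$ adds at most $2K\exp(-32n\sigma_\tau^4/D^2)$ to (4), by (10) and Hoeffding's inequality. The lower bounds rest on strict inequalities, so they persist for sufficiently large sample sizes.
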